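# Limits of classical and pressure-robust Bernardi–Raugel schemes in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what three Bernardi–Raugel discretizations of the unforced, distributed Stokes tracking problem converge to when the mesh size $h$ and $\varepsilon=\nu\sqrt\alpha$ vanish together. Here $\nu$ is the viscosity and $\alpha$ the control cost. On uniform refinements of any planar triangulation, the states of the classical, the partially pressure-robust and the fully pressure-robust scheme have the correct $L^2$ limit for all targets exactly if $\varepsilon\gg h^2$, $\varepsilon\gg h^3$ and $\varepsilon\gg h^4$, respectively. For the third scheme, the divergence-free part of the target is assumed to be in $H^1$. At and below these thresholds, the limits solve explicit mesh-dependent problems. The first two schemes then track part of the gradient in the target. The third carries wall slip into the domain through a system of elasticity, while its reconstructed state remains correct. The first and third thresholds hold on all quasi-uniform meshes in two and three dimensions, but the second does not.

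## 1. Introduction

Velocity tracking for the stationary Stokes equations asks for a control $q\in L^2(\Omega)^n$ and a velocity $u\in V^0:=\{v\in H^1_0(\Omega)^n:\operatorname{div}v=0\}$ that solve
$$
\min\ \tfrac12\|u-u^{\rm d}\|^2+\tfrac\alpha2\|q\|^2\quad\text{s.t.}\quad \nu(\nabla u,\nabla\varphi)=(q,\varphi)\quad\forall\varphi\in V^0 \tag{P}
$$
on a bounded Lipschitz polytope $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, with $\nu,\alpha>0$. The target $u^{\rm d}\in L^2(\Omega)^n$ has the Helmholtz–Hodge decomposition
$$u^{\rm d}=u_0+\nabla\psi .$$
The optimal state depends only on $u_0$ and $\varepsilon:=\nu\sqrt\alpha$, and it tends to $u_0$ as $\varepsilon\to0$.

Merdon and Wollner [14] compare three discretizations of the form
$$
\min\ \tfrac12\|\Pi_1u_h-u^{\rm d}\|^2+\tfrac\alpha2\|q_h\|^2\quad\text{s.t.}\quad \nu(\nabla u_h,\nabla\varphi_h)=(q_h,\Pi_2\varphi_h)\quad\forall\varphi_h\in V_h^0 , \tag{1.1}
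$$
where $u_h$ lies in the discretely divergence-free space $V_h^0$. With a divergence-free reconstruction $\Pi$ in the sense of [10, 11], the choices $\Pi_1/\Pi_2=\mathrm{id}/\mathrm{id}$, $\mathrm{id}/\Pi$ and $\Pi/\Pi$ give the *classical*, the *partially pressure-robust* and the *fully pressure-robust* scheme. For the Bernardi–Raugel element and smooth solutions, their analysis bounds the energy error of the last scheme by $\mathcal O(h+h^2/\varepsilon)$. The bound for the classical scheme has an additional pressure term. In their experiments, which reach $\varepsilon=10^{-6}$, the energy errors of the first two schemes initially grow under refinement.

This paper asks which problem each of the three schemes solves when $\varepsilon$ is small on the scale of the mesh.

The influence of $\alpha$ on Galerkin errors is estimated in [4]. For the Poisson equation, [6] advocates the coupling $\alpha=h^4$, which corresponds to $\varepsilon\simeq h^2$. The fully pressure-robust approach has been extended to Stokes–Darcy and Navier–Stokes constraints in [8] and [15]. The closest observations concern forward problems. Mardal, Tai and Winther [13] showed, mainly by experiments, that common Stokes elements fail in the Darcy limit. Linke and Rebholz [12] predicted from upper bounds, and observed, that convergence stalls for piecewise constant pressures in transient flows with small viscosity. Li and Rui [9] stabilize the reconstructed mass matrix and report large $H^1$ errors for higher-order elements without this stabilization. To our knowledge, neither the limits nor the thresholds below have been identified.

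We use the Bernardi–Raugel element with the $\mathrm{BDM}_1$ reconstruction, as in the experiments of [14], and let $h\to0$ and $\varepsilon\to0$.

| scheme | meshes | targets | $u_h\to u_0$ in $L^2$ for all these targets iff |
|---|---|---|---|
| classical | quasi-uniform, $n=2,3$ | $u^{\rm d}\in L^2$ | $\varepsilon/h^2\to\infty$ |
| partially robust | uniformly refined, $n=2$ | $u^{\rm d}\in L^2$ | $\varepsilon/h^3\to\infty$ |
| fully robust | quasi-uniform, $n=2,3$ | $u_0\in H^1\setminus H^1_0$ | $\varepsilon/h^4\to\infty$ |

On uniformly refined planar meshes, each use of the reconstruction thus gains exactly one power of $h$. On these meshes we also identify the limits at and below the thresholds. The first two schemes in general converge weakly to compressible flows. The fully pressure-robust scheme ignores gradients, but it reacts to the tangential boundary values of $u_0$. There is a quadratic, divergence-free target for which its relative $L^2$ error tends to $1/2$ when $\varepsilon\ll h^4$, while the other two schemes converge. Its reconstructed state $\Pi u_h$ always converges. The results concern limits, and no rates are claimed.

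Section 2 treats the continuous problem. Section 3 develops the tools and derives the limit problems of the first two schemes, and Section 4 does so for the fully pressure-robust one. Section 5 evaluates the results in two examples and shows that the second threshold depends on the mesh.

## 2. The optimization problem for vanishing regularization

Norms, scalar products and the arrows $\to$, $\rightharpoonup$ refer to $L^2(\Omega)$ unless stated otherwise. Scalar products of complex fields are sesquilinear. Let $H$ be the orthogonal complement of $\nabla H^1(\Omega)$, so that $u_0\in H$. The space $\mathcal V$ of smooth, compactly supported, divergence-free fields is dense in $H$, see [5, Section I.2].

With the rescaled adjoint $z=-\sqrt\alpha\,q\in V^0$ of [4, 14], the optimality system of (P) reads
$$\varepsilon(\nabla u,\nabla\varphi)+(z,\varphi)=0,\qquad \varepsilon(\nabla z,\nabla\varphi)-(u-u^{\rm d},\varphi)=0\qquad\forall\varphi\in V^0 .$$
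A standard device is to combine both equations into one for $w:=u+\mathrm iz$,
$$(w-u_0,\varphi)+\mathrm i\varepsilon(\nabla w,\nabla\varphi)=0\qquad\forall\varphi\in V^0.\tag{2.1}$$
Test with $w-v$ for $v\in V^0$. The Cauchy–Schwarz inequality and $x+y\le\sqrt2\,|x+\mathrm iy|$ give
$$\|w-u_0\|^2+\varepsilon\|\nabla w\|^2\le2\big(\|v-u_0\|^2+\varepsilon\|\nabla v\|^2\big).\tag{2.2}$$
By density,
$$w\to u_0\quad\text{and}\quad\varepsilon\|\nabla w\|^2\to0\qquad\text{as }\varepsilon\to0.\tag{2.3}$$
Hence the discretization error $\|u-u_h\|$ tends to zero if and only if $u_h\to u_0$.

## 3. Discretization and limit problems

### 3.1. Preliminaries

All meshes are simplicial, shape-regular and quasi-uniform, with element diameters comparable to $h$. We fix the target and consider a sequence of meshes and parameters with $h\to0$ and $\varepsilon\to0$. Constants hidden in $\lesssim$ are uniform along this sequence. The mean of $g$ over a set $\omega$ is $\langle g\rangle_\omega$, and $P_0$ takes elementwise means.

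Let $\lambda_a$ be the hat function of a vertex $a$, and let $S_h$ consist of the continuous, piecewise affine vector fields that vanish on $\partial\Omega$. For a face $F$ with unit normal $\mathbf n_F$, let $b_F$ be the multiple of $\prod_{a\in F}\lambda_a$ with $\langle b_F\rangle_F=1$. The Bernardi–Raugel spaces [2] are
$$V_h:=S_h\oplus\operatorname{span}\{b_F\mathbf n_F:F\not\subset\partial\Omega\},\qquad V_h^0:=\{v\in V_h:P_0\operatorname{div}v=0\}.$$

Let $\mathsf L$, $\mathsf R$ and $\Pi$ be the nodal affine, the lowest-order Raviart–Thomas and the $\mathrm{BDM}_1$ interpolation [3], and put
$$\mathsf Bv:=\sum_F\langle v\cdot\mathbf n_F\rangle_F\,b_F\mathbf n_F .$$
By scaling, these four operators are $L^2$-stable on piecewise polynomials of bounded degree, and
$$\|v-\mathsf Lv\|+\|v-\mathsf Rv\|+\|v-\Pi v\|\lesssim h\|\nabla v\|\lesssim\|v\|\qquad\forall v\in V_h.\tag{3.1}$$
The bound $\|v-\mathsf Rv\|\lesssim h\|\nabla v\|$ holds for all $v\in H^1$.

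Let $X_h$ be the space of Raviart–Thomas fields in $H$. These fields are piecewise constant. The map $v\mapsto(\mathsf Lv,\mathsf Rv)$ is a bijection from $V_h^0$ onto $S_h\times X_h$, and its inverse satisfies
$$[\ell,r]:=\ell-\mathsf B(\ell-r),\qquad \Pi[\ell,r]=r+(1-\mathsf R)\ell\in H.\tag{3.2}$$
Indeed, by symmetry the $L^2(F)$-projection of $b_F$ onto affine functions equals $1$, so $\Pi\mathsf B=\mathsf R\mathsf B=\mathsf R$. A related splitting of $\Pi$ is used in [9].

In both dimensions $\langle b_F\rangle_T=1/2$ for every element $T\supset F$. For a constant vector $s$, therefore,
$$\langle(1-\mathsf B)s\rangle_T=M_Ts,\qquad M_T:=I-\frac12\sum_{F\subset\partial T}\mathbf n_F\mathbf n_F^{\top},\qquad\operatorname{tr}M_T=\frac{n-1}2.\tag{3.3}$$

Two kinds of test functions are needed. For $\rho\in\mathcal V$, the interpolant $I_h\rho:=[\mathsf L\rho,\mathsf R\rho]$ converges to $\rho$ in $H^1$. For any $\zeta\in C_c^\infty(\Omega)^n$, the field $Z_h\zeta:=[\mathsf L\zeta,0]$ has the nodal values of $\zeta$ but no flux through any face. It satisfies
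$$\|Z_h\zeta\|+h\|\nabla Z_h\zeta\|\lesssim1,\qquad\|\Pi Z_h\zeta\|\lesssim h.\tag{3.4}$$
The first lemma shows that $\Pi$ never loses more than this factor $h$.

**Lemma 3.1 (Lower bounds for the reconstruction).** For $v\in V_h^0$ and every piecewise constant field $g$,
$$\|\nabla\mathsf Lv\|\lesssim h^{-1}\|\Pi v-g\|\qquad\text{and}\qquad\|v\|\lesssim h^{-1}\|\Pi v\|.$$

*Proof.* Put $\ell=\mathsf Lv$. On each element, the gradient of a Raviart–Thomas field is a multiple of $I$. By (3.2), the trace-free parts of $\nabla\ell$ and $\nabla(\Pi v-g)$ thus agree elementwise. Since $\|\operatorname{div}\ell\|\le\|\nabla\ell\|$ on $H_0^1$, an inverse estimate gives
$$(1-\tfrac1n)\|\nabla\ell\|^2\le\|\nabla\ell-\tfrac1n(\operatorname{div}\ell)I\|^2\lesssim h^{-2}\|\Pi v-g\|^2.\tag{3.5}$$
The second claim follows from $\|v\|\lesssim\|\ell\|+\|\mathsf Rv\|$, the Friedrichs inequality and $\mathsf Rv=\mathsf R\Pi v$. ∎

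As in [14], problem (1.1) is solved by $q_h=-\alpha^{-1/2}\Pi_2z_h$, where $u_h,z_h\in V_h^0$ satisfy, for all $\varphi_h\in V_h^0$,
$$\varepsilon(\nabla u_h,\nabla\varphi_h)+(\Pi_2z_h,\Pi_2\varphi_h)=0,\tag{3.6}$$
$$\varepsilon(\nabla z_h,\nabla\varphi_h)-(\Pi_1u_h-u^{\rm d},\Pi_1\varphi_h)=0.\tag{3.7}$$
We write $w_h:=u_h+\mathrm iz_h$. Testing (3.6) with $z_h$ and (3.7) with $u_h$ yields
$$\|\Pi_1u_h\|^2+\|\Pi_2z_h\|^2=(u^{\rm d},\Pi_1u_h).\tag{3.8}$$
Hence $\Pi_1u_h$ and $\Pi_2z_h$ are bounded, and twice the optimal value equals
$$J_h:=\|\Pi_1u_h-u^{\rm d}\|^2+\|\Pi_2z_h\|^2=\|u^{\rm d}\|^2-(u^{\rm d},\Pi_1u_h).$$

By the Riesz theorem, every $v\in V_h^0$ is the discrete state of a control of norm $\nu|v|_{2,h}$, where
$$|v|_{2,h}:=\sup_{0\ne\varphi_h\in V_h^0}\frac{(\nabla v,\nabla\varphi_h)}{\|\Pi_2\varphi_h\|}\lesssim\begin{cases}h^{-2}\|v\|&\text{if }\Pi_2=\mathrm{id},\\ h^{-3}\|v\|&\text{if }\Pi_2=\Pi.\end{cases}\tag{3.9}$$
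The bounds follow from (3.1) and Lemma 3.1.

**Lemma 3.2 (Criteria for convergence).** Let $\Pi_1=\mathrm{id}$ and $\Pi_2\in\{\mathrm{id},\Pi\}$.

(a) One has $u_h\to u_0$ if and only if $(\nabla\psi,u_h)\to0$. This holds whenever $\varepsilon/h^2\to\infty$.

(b) Let $e_1,\dots,e_n$ be the unit vectors. Suppose that fields $v^1,\dots,v^n\in V_h^0$ satisfy, for small $h$,
$$\|v^j\|+\varepsilon|v^j|_{2,h}\lesssim1,\qquad\sum_j(v^j,e_j)\gtrsim1 .$$
Then $u_h\not\to u_0=0$ for at least one of the constant targets $u^{\rm d}=e_j$.

(c) Such fields exist if $\Pi_2=\mathrm{id}$ and $\varepsilon\lesssim h^2$, or if $\Pi_2=\Pi$ and $\varepsilon\lesssim h^3$.

*Proof.* (a) For $\rho\in\mathcal V$, let $\rho_h$ be the discrete state of the control $-\nu\Delta\rho$. By (3.1),
$$|(\nabla(\rho_h-\rho),\nabla\varphi_h)|=|(\Delta\rho,(1-\Pi_2)\varphi_h)|\lesssim h\|\nabla\varphi_h\|.$$
The choice $\varphi_h=\rho_h-I_h\rho$ shows $\rho_h\to\rho$. Optimality gives $J_h\le\|\rho_h-u^{\rm d}\|^2+\varepsilon^2\|\Delta\rho\|^2$, so $\limsup J_h\le\|\nabla\psi\|^2$ by density. The equivalence now follows from
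$$\|u_h-u_0\|^2=\|u_h-u^{\rm d}\|^2-\|\nabla\psi\|^2+2(\nabla\psi,u_h)\le J_h-\|\nabla\psi\|^2+2(\nabla\psi,u_h).$$
Testing (3.6) with $u_h$ gives $\varepsilon\|\nabla u_h\|^2\lesssim1$. Therefore $|(\nabla\psi,u_h)|=|(\nabla\psi,u_h-\mathsf Ru_h)|\lesssim h/\sqrt\varepsilon$.

(b) Let $u_h^j$ be the optimal state for the target $e_j$. Comparison with the state $tv^j$ yields
$$(e_j,u_h^j)=\|e_j\|^2-J_h\ge2t(v^j,e_j)-t^2\big(\|v^j\|^2+\varepsilon^2|v^j|_{2,h}^2\big).$$
Summation over $j$ with a small fixed $t>0$ gives $\sum_j(e_j,u_h^j)\gtrsim1$.

(c) Let $\eta$ be the sum of all interior hat functions and $v^j:=[\eta e_j,0]$. These fields are uniformly bounded. They equal $(1-\mathsf B)e_j$ except on elements of total volume $\mathcal O(h)$. By (3.3), $\sum_j(v^j,e_j)=\frac{n-1}2|\Omega|+\mathcal O(h)$, and (3.9) provides the remaining bound. ∎

### 3.2. Uniformly refined meshes

Let $n=2$ and fix any coarse triangulation of $\Omega$. The *uniformly refined* mesh with $1/h\in\mathbb N$ divides each coarse triangle $K$ into $h^{-2}$ triangles by lines parallel to its sides. With barycentres $x_T$ and $x_K$, these triangles are
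$$T=x_T+\chi_Th\,(K-x_K),\qquad\chi_T\in\{-1,1\}.$$
Repeated red refinement is a special case. Let $\chi_h$ be the function with values $\chi_T$.

The limit problems involve symmetric tensors that are constant on each $K$. The first is $M:=M_K$ from (3.3). With $\mathsf B$ and $\mathsf R$ taken on the triangle $K$ itself, the others are defined for $s\in\mathbb R^2$ and $A\in\mathbb R^{2\times2}$ by
$$s\cdot Gs:=\langle|(1-\mathsf B)s-Ms|^2\rangle_K,\qquad s\cdot Ds:=\langle|\nabla\mathsf Bs|^2\rangle_K,\qquad \mathcal CA:A:=\langle|(1-\mathsf R)(Ax)|^2\rangle_K .$$
Since $\mathsf Bs$ is constant only for $s=0$, both $G$ and $D$ are positive definite. The kernel of $\mathcal C$ consists of the multiples of $I$. By the first inequality in (3.5), the form $(\mathcal C\nabla\cdot,\nabla\cdot)$ is thus coercive on $H_0^1$.

The next lemma prepares Tartar's method of oscillating test functions [16]. Its proof pairs neighbouring triangles, as is familiar from superconvergence theory, see e.g. [1].

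**Lemma 3.3 (Limits of the bilinear forms).** Let the meshes be uniformly refined and $\zeta\in C_c^\infty(\Omega)^2$.

(a) Let $v_h\in V_h^0$ satisfy $\mathsf Rv_h\rightharpoonup r$ and $(\mathsf L-\mathsf R)v_h\rightharpoonup s$. Then $r\in H$, $v_h\rightharpoonup r+Ms$, and
$$(v_h,Z_h\zeta)\to(r+Ms,M\zeta)+(Gs,\zeta),\qquad h^2(\nabla v_h,\nabla Z_h\zeta)\to(Ds,\zeta).$$
In particular, $Z_h\zeta\rightharpoonup M\zeta$. If both assumed convergences are strong, then also $\|v_h\|^2\to\|r+Ms\|^2+(Gs,s)$.

(b) Let $\ell_h$ be continuous and piecewise affine, with arbitrary boundary values and $\ell_h\rightharpoonup\ell$ in $H^1$. Let $r_h\in X_h$ satisfy $\|r_h\|\lesssim h$. Then
$$h^{-2}\big(r_h+(1-\mathsf R)\ell_h,\Pi Z_h\zeta\big)\to(\mathcal C\nabla\ell,\nabla\zeta).$$

*Proof.* We first show that
$$\chi_hg_h\rightharpoonup0\tag{3.10}$$
for every bounded sequence of piecewise constant fields $g_h$ with continuous normal components. Fix $K$, a normal $\mathbf n$ of one of its sides, and $\eta\in C_c^\infty(\operatorname{int}K)$. For small $h$, the support of $\eta$ is covered by disjoint pairs of triangles that share an edge with normal $\mathbf n$. The two triangles of a pair have equal areas, equal values of $g_h\cdot\mathbf n$ and opposite signs $\chi_T$. Hence
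$$|(\chi_hg_h\cdot\mathbf n,\eta)|\lesssim h\|\nabla\eta\|_{L^\infty}\|g_h\|.$$
The normals span $\mathbb R^2$, so (3.10) follows. After a rotation by $90^\circ$, it also applies to bounded sequences of gradients of continuous, piecewise affine functions.

(a) On $T$, substitute $x=x_T+\chi_Th\xi$ with $\xi\in K-x_K$. Applied componentwise, this substitution commutes with $\mathsf B$ and $\mathsf R$. By (3.2),
$$v_h=r_h+(1-\mathsf B)(s_h+A_h\xi),\qquad(r_h,s_h,A_h):=\big(\mathsf Rv_h,\ P_0(\mathsf L-\mathsf R)v_h,\ \chi_hh\nabla\mathsf Lv_h\big).$$
An inverse estimate and (3.10) show that this piecewise constant triple converges weakly to $(r,s,0)$. The triple of $Z_h\zeta$ converges strongly to $(0,\zeta,0)$.

The element means of $v_h$, of $v_h\cdot Z_h\zeta$ and of $h^2\nabla v_h:\nabla Z_h\zeta$ are linear or bilinear in these triples, with coefficients that depend only on $K$. Their limits are therefore obtained by inserting the limit triples. The definitions of $M$, $G$ and $D$ then give the stated formulas.

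In the case of strong convergence, $\|A_h\|\lesssim\|\mathsf Lv_h-P_0(r+s)\|\to0$. The triple of $v_h$ then converges strongly, and the same argument applies to $|v_h|^2$.

(b) In the same coordinates,
$$\chi_hh^{-1}\big(r_h+(1-\mathsf R)\ell_h\big)=\chi_hh^{-1}r_h+(1-\mathsf R)\big((\nabla\ell_h)\xi\big),$$
$$\chi_hh^{-1}\Pi Z_h\zeta=(1-\mathsf R)\big((\nabla\mathsf L\zeta)\xi\big).$$
Here $\chi_hh^{-1}r_h\rightharpoonup0$ by (3.10), while $\nabla\ell_h\rightharpoonup\nabla\ell$ and $\nabla\mathsf L\zeta\to\nabla\zeta$. Multiply the two identities and argue as in (a). ∎

### 3.3. Classical discretization

**Theorem 3.4 (Limit of the classical scheme).** Let $\Pi_1=\Pi_2=\mathrm{id}$.

(a) For $n\in\{2,3\}$, one has $u_h\to u_0$ for every target if and only if $\varepsilon/h^2\to\infty$.

(b) Let $n=2$, let the meshes be uniformly refined, and let $\varepsilon/h^2\to\kappa\in[0,\infty)$. Put $N:=M(G+\mathrm i\kappa D)^{-1}M$, and let $\pi\in H^1(\Omega;\mathbb C)/\mathbb C$ solve
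$$\big((I+N)\nabla\pi,\nabla\eta\big)=(\nabla\psi,\nabla\eta)\qquad\forall\eta\in H^1(\Omega).\tag{3.11}$$
With $s:=(G+\mathrm i\kappa D)^{-1}M\nabla\pi$, it holds
$$w_h\rightharpoonup u_0+\nabla(\psi-\pi),\qquad\|w-w_h\|^2\to\|\nabla(\psi-\pi)\|^2+(Gs,s).$$
If $\kappa>0$, then also $h^2\|\nabla(w-w_h)\|^2\to(Ds,s)$. For every $\kappa$, one has $u_h\to u_0$ if and only if $M\nabla\psi=0$.

**Remark 3.5.** The weak limit has divergence $\operatorname{div}(N\nabla\pi)$, although every $w_h$ conserves mass on every element. So the error does not consist of oscillations alone. It has a macroscopic gradient part.

*Proof of Theorem 3.4.* Part (a) follows from Lemma 3.2. For necessity, pass to a subsequence with $\varepsilon\lesssim h^2$.

For (b), equations (3.6) and (3.7) combine to
$$(w_h-u^{\rm d},\varphi_h)+\mathrm i\varepsilon(\nabla w_h,\nabla\varphi_h)=0.\tag{3.12}$$
By (3.8), $w_h$ is bounded. Along a subsequence, $\mathsf Rw_h\rightharpoonup r$ and $(\mathsf L-\mathsf R)w_h\rightharpoonup s$ for some $r$ and $s$, and hence $w_h\rightharpoonup w_*:=r+Ms$.

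For $\varphi_h=I_h\rho$, the second term in (3.12) is $\mathcal O(\varepsilon/h)$ and vanishes in the limit. So $u^{\rm d}-w_*$ is orthogonal to $H$ and equals some gradient $\nabla\pi$. For $\varphi_h=Z_h\zeta$, Lemma 3.3 gives
$$(G+\mathrm i\kappa D)s=M\nabla\pi .$$
Consequently $r=u^{\rm d}-(I+N)\nabla\pi$, and the condition $r\in H$ is (3.11).

For $\xi\in\mathbb C^2$ and $\sigma=(G+\mathrm i\kappa D)^{-1}M\xi$, one has $\operatorname{Re}(\bar\xi\cdot N\xi)=\bar\sigma\cdot G\sigma\ge0$. Thus (3.11) is uniquely solvable, and the whole sequence converges.

Testing (3.12) with $w_h$ gives
$$\|w_h\|^2+\mathrm i\varepsilon\|\nabla w_h\|^2\to(u^{\rm d},w_*)=\|w_*\|^2+(\nabla\pi,Ms)=\|w_*\|^2+(Gs,s)+\mathrm i\kappa(Ds,s).$$
The real and imaginary parts, together with (2.3), yield the two error limits.

If $M\nabla\psi=0$, then $\pi=\psi$ and $s=0$, so the error tends to zero. Conversely, if $u_h\to u_0$, then (3.8) gives $z_h\to0$. The first error limit then forces $\pi=\psi$ and $s=0$, and hence $M\nabla\psi=0$. ∎

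### 3.4. Partially pressure-robust discretization

**Theorem 3.6 (Limit of the partially pressure-robust scheme).** Let $\Pi_1=\mathrm{id}$ and $\Pi_2=\Pi$.

(a) For $n\in\{2,3\}$, the condition $\varepsilon/h^2\to\infty$ is sufficient, and $\varepsilon/h^3\to\infty$ is necessary, for $u_h\to u_0$ to hold for every target.

(b) On uniformly refined planar meshes, $\varepsilon/h^3\to\infty$ is also sufficient.

(c) On such meshes, let $\varepsilon/h^3\to\kappa\in[0,\infty)$. Then $u_h\rightharpoonup u_0+\nabla(\psi-\pi)$ in $L^2$ and $h\mathsf Lz_h\rightharpoonup y$ in $H_0^1$. Here $(\pi,s,y)\in H^1/\mathbb R\times L^2\times H_0^1$ is the unique solution of
$$\begin{aligned}(\nabla\pi+Ms,\nabla\eta)&=(\nabla\psi,\nabla\eta)&&\forall\eta\in H^1(\Omega),\\ Gs-\kappa Dy&=M\nabla\pi,\\ (\mathcal C\nabla y,\nabla\zeta)+\kappa(Ds,\zeta)&=0&&\forall\zeta\in H_0^1(\Omega)^2.\end{aligned}\tag{3.13}$$
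One has $u_h\to u_0$ if and only if $M\nabla\psi=0$. If $\kappa>0$ and $M\nabla\psi\ne0$, then $\|\nabla z_h\|\simeq h^{-2}$ for small $h$.

**Remark 3.7.** In [14], this scheme is not expected to improve on the classical one. For $\kappa=0$ the two limits indeed coincide. However, on uniformly refined meshes and for $h^3\ll\varepsilon\lesssim h^2$, its state converges for all targets, while the classical state does not. On the other hand, its adjoint reaches the size $h^{-2}$ in $H^1$, whereas the classical adjoint is always $\mathcal O(h^{-1})$ by (3.1) and (3.8).

*Proof of Theorem 3.6.* Part (a) again follows from Lemma 3.2. For the other parts, pass to a subsequence with $\mathsf Ru_h\rightharpoonup r$ and $(\mathsf L-\mathsf R)u_h\rightharpoonup s$, so that $u_h\rightharpoonup r+Ms$.

(b) By (3.6), (3.8) and (3.4),
$$h^2|(\nabla u_h,\nabla Z_h\zeta)|\le\frac{h^2}\varepsilon\|\Pi z_h\|\,\|\Pi Z_h\zeta\|\lesssim\frac{h^3}\varepsilon\to0 .$$
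Lemma 3.3 gives $Ds=0$, that is, $s=0$. So every weak cluster point of $u_h$ lies in $H$, and Lemma 3.2(a) applies.

(c) Put $y_h:=hz_h$. By (3.8), $\|\mathsf Ry_h\|\lesssim\|\Pi y_h\|\lesssim h$. By Lemma 3.1, $\mathsf Ly_h$ is bounded in $H_0^1$ and $\|\nabla z_h\|\lesssim h^{-2}$. Along a further subsequence, $\mathsf Ly_h\rightharpoonup y$ in $H_0^1$. Thus Lemma 3.3(a) applies to $y_h$ with the limits $0$ and $y$.

Test (3.7) with $I_h\rho$. The first term is $\mathcal O(\varepsilon h^{-2})$ and vanishes in the limit, so $u^{\rm d}-r-Ms=\nabla\pi$ for some $\pi$. Since $r\in H$, the first equation of (3.13) holds.

Testing (3.7) with $Z_h\zeta$ and (3.6) with $h^{-1}Z_h\zeta$ gives
$$\frac\varepsilon{h^3}\,h^2(\nabla y_h,\nabla Z_h\zeta)=(u_h-u^{\rm d},Z_h\zeta),$$
$$\frac\varepsilon{h^3}\,h^2(\nabla u_h,\nabla Z_h\zeta)+h^{-2}(\Pi y_h,\Pi Z_h\zeta)=0.$$
By Lemma 3.3 and (3.2), these converge to the second and third equations of (3.13).

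Testing the three equations with $\pi$, $s$ and $y$ shows that every solution satisfies
$$\|\nabla\pi\|^2+(Gs,s)+(\mathcal C\nabla y,\nabla y)=(\nabla\psi,\nabla\pi).\tag{3.14}$$
This proves uniqueness, and hence convergence of the whole sequence.

If $M\nabla\psi=0$, the solution is $(\psi,0,0)$, and Lemma 3.2(a) gives $u_h\to u_0$. Conversely, $u_h\to u_0$ implies $\pi=\psi$. Then (3.14) gives $s=y=0$, and so $M\nabla\psi=0$.

Finally, let $\kappa>0$ and $M\nabla\psi\ne0$. If $y$ vanished, (3.13) would give $s=0$, $\pi=\psi$ and $M\nabla\psi=0$. So there is a $\zeta$ with
$$h^3(\nabla z_h,\nabla Z_h\zeta)\to(Dy,\zeta)\ne0,$$
and (3.4) yields $\|\nabla z_h\|\gtrsim h^{-2}$. ∎

## 4. Analysis of the fully pressure-robust scheme

Let $\Pi_1=\Pi_2=\Pi$. Since $\Pi V_h^0\subset H$, the gradient part of the target drops out, and
$$(\Pi w_h-u_0,\Pi\varphi_h)+\mathrm i\varepsilon(\nabla w_h,\nabla\varphi_h)=0\qquad\forall\varphi_h\in V_h^0.\tag{4.1}$$
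The normal trace of $u_0$ vanishes, but its tangential trace in general does not. The assumption $u_0\in H^1$ below holds, for instance, if $\Omega$ is convex and $u^{\rm d}\in H^1$, see [5, Section I.3].

**Theorem 4.1 (Limit of the fully pressure-robust scheme).**

(a) For $n\in\{2,3\}$ and every target, $\Pi w_h\to u_0$.

(b) Let $n\in\{2,3\}$ and $u_0\in H^1$. Then $u_h\to u_0$ if and only if $u_0\in H_0^1$ or $\varepsilon/h^4\to\infty$.

(c) Let $n=2$ and $u_0\in H^1$, let the meshes be uniformly refined, and let $\varepsilon/h^4\to\kappa\in[0,\infty)$. Let $s\in H^1(\Omega;\mathbb C^2)$ be the unique weak solution of
$$-\operatorname{div}(\mathcal C\nabla s)+\mathrm i\kappa Ds=0\ \text{ in }\Omega,\qquad s=-u_0\ \text{ on }\partial\Omega.\tag{4.2}$$
With $\sigma:=\operatorname{Re}s$, it holds
$$\mathsf Lw_h\to u_0+s,\qquad w_h\rightharpoonup u_0+Ms,\qquad\|u-u_h\|^2\to\|M\sigma\|^2+(G\sigma,\sigma).$$

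**Remark 4.2.** The tensor $\mathcal C$ acts only on the trace-free part of $\nabla s$. Up to signs, the entries of that part are the strains of the rotated field $(-s_2,s_1)$, so (4.2) is a system of planar linear elasticity. Its length scale $\kappa^{-1/2}\approx h^2/\sqrt\varepsilon$ grows as $\varepsilon$ decreases, whereas the length scale $\sqrt\varepsilon$ of (2.1) shrinks. The first example of [14] has $u_0\in H_0^1$, and in that case $s=0$.

*Proof of Theorem 4.1.* (a) The argument for (2.2), applied to (4.1), gives
$$\|\Pi w_h-u_0\|^2+\varepsilon\|\nabla w_h\|^2\le2\big(\|\Pi v_h-u_0\|^2+\varepsilon\|\nabla v_h\|^2\big)\qquad\forall v_h\in V_h^0.\tag{4.3}$$
Choose $v_h=I_h\rho$ and use the density of $\mathcal V$ in $H$.

(b) Put $\kappa_h:=\varepsilon/h^4$. Given $\ell\in H_0^1$, choose $\ell_h\in S_h$ with $\ell_h\to\ell$ in $H^1$, and set $v_h:=[\ell_h,\mathsf Ru_0]$. By (3.2),
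$$\|\Pi v_h-u_0\|=\|(1-\mathsf R)(\ell_h-u_0)\|\lesssim h\|\nabla(\ell_h-u_0)\|,$$
$$h\|\nabla v_h\|\lesssim h\|\nabla\ell_h\|+\|\ell_h-\mathsf Ru_0\|.$$
Hence (4.3) yields, with a constant independent of $\ell$,
$$h^{-2}\|\Pi w_h-u_0\|^2+\kappa_hh^2\|\nabla w_h\|^2\lesssim\|\nabla(\ell-u_0)\|^2+\kappa_h\|\ell-u_0\|^2+(1+\kappa_h)\,o(1).\tag{4.4}$$

First let $\kappa_h\to\infty$. Division by $\kappa_h$ gives $\limsup h\|\nabla w_h\|\lesssim\|\ell-u_0\|$, which can be made arbitrarily small. So $w_h-\Pi w_h\to0$ by (3.1), and (a) gives $w_h\to u_0$.

Next let $\kappa_h$ be bounded and $u_0\in H_0^1$. The choice $\ell=u_0$ gives $v_h\to u_0$ and $\|\Pi(w_h-v_h)\|=o(h)$. Lemma 3.1 then shows $w_h\to u_0$. By passing to subsequences, these two cases prove sufficiency.

Finally let $\kappa_h$ be bounded and $u_0\in H^1$ arbitrary. The choice $\ell=0$ in (4.4), and Lemma 3.1 with $g=\mathsf Ru_0$, give
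$$\|\Pi w_h-\mathsf Ru_0\|\lesssim h,\qquad\|\nabla\mathsf Lw_h\|\lesssim1.\tag{4.5}$$
If $u_h\to u_0$, then
$$\|u_h-\mathsf Lu_h\|\lesssim h\|\nabla u_h\|\lesssim\|u_h-P_0u_0\|\to0 .$$
Thus $u_0$ is the limit of the sequence $\mathsf Lu_h$, which is bounded in $H_0^1$, and so $u_0\in H_0^1$. Applied to a subsequence with bounded $\kappa_h$, this proves necessity.

(c) Put $r_h:=\mathsf Rw_h-\mathsf Ru_0=\mathsf R(\Pi w_h-\mathsf Ru_0)$. By (4.5), $\|r_h\|\lesssim h$. Along a subsequence, $\mathsf Lw_h$ converges weakly in $H_0^1$ and strongly in $L^2$. Write its limit as $u_0+s$. Then $s=-u_0$ on $\partial\Omega$, and
$$\mathsf Rw_h\to u_0,\qquad(\mathsf L-\mathsf R)w_h\to s .$$

Choose continuous, piecewise affine fields $m_h$, without boundary conditions, such that $m_h\to u_0$ in $H^1$. By (3.2),
$$\Pi w_h-u_0=r_h+(1-\mathsf R)(\mathsf Lw_h-m_h)+(1-\mathsf R)(m_h-u_0),$$
and the last term has norm $o(h)$. Test (4.1) with $h^{-2}Z_h\zeta$. By (3.4) and both parts of Lemma 3.3, the limit is
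$$(\mathcal C\nabla s,\nabla\zeta)+\mathrm i\kappa(Ds,\zeta)=0 .$$
This is (4.2). The real part of this form is coercive on $H_0^1$, so $s$ is unique and the whole sequence converges.

Lemma 3.3(a) now gives $w_h\rightharpoonup u_0+Ms$ and $\|u_h\|^2\to\|u_0+M\sigma\|^2+(G\sigma,\sigma)$. Together with (2.3), this yields the error limit. ∎

**Remark 4.3 (A reconstruction without threshold).** The defect is caused by the choice of $\Pi$. For $n=2$, consider instead the following local divergence correction, in the spirit of [7]:
$$\widetilde\Pi v|_T:=v-\frac13\sum_{a\in T}(\operatorname{div}v|_T)(a)\,\lambda_a\,(x-a).$$
The field $\lambda_a(x-a)$ has no normal trace on $\partial T$, and its divergence is $3\lambda_a-1$. Hence $\widetilde\Pi$ preserves normal traces and $\operatorname{div}\widetilde\Pi v=P_0\operatorname{div}v$, so $\widetilde\Pi V_h^0\subset H$. It also preserves constants, and the proof of Theorem 4.1(a) applies to the scheme built with $\widetilde\Pi$.

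A local Bernardi–Raugel field is determined by its normal trace, so scaling gives $\|v\|_{L^2(T)}\lesssim\|\widetilde\Pi v\|_{L^2(T)}$. It follows that
$$\|w_h-P_0u_0\|\lesssim\|\widetilde\Pi w_h-P_0u_0\|\to0 .$$
This scheme thus converges for every target, however $h$ and $\varepsilon$ tend to zero.

## 5. Examples

The examples are exact evaluations of the results above. On a triangle with barycentric coordinates $\lambda_j$, let $b_j$ and $\mathbf n_j$ belong to the edge $\{\lambda_j=0\}$. For $j\ne k$, integration gives
$$\langle b_j^2\rangle=\tfrac25,\qquad\langle b_jb_k\rangle=\tfrac15,\qquad\langle|\nabla b_j|^2\rangle=3\sum_l|\nabla\lambda_l|^2,\qquad\langle\nabla b_j\cdot\nabla b_k\rangle=6\nabla\lambda_j\cdot\nabla\lambda_k.\tag{5.1}$$
With $B:=I-M$, this yields $\langle|\mathsf Bs|^2\rangle=\frac15s\cdot(4B^2+2B)s$, and therefore
$$G=\tfrac15(I-M^2),\qquad D=\sum_{j,k}\langle\nabla b_j\cdot\nabla b_k\rangle\,(\mathbf n_j\cdot\mathbf n_k)\,\mathbf n_j\mathbf n_k^\top .$$

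### 5.1. Example 1

Let $\Omega$ be an equilateral triangle of side length $1$, and refine it uniformly. Then
$$M=\tfrac14I,\qquad G=\tfrac3{16}I,\qquad D=15I .$$

For the classical scheme with $\varepsilon/h^2\to\kappa$, Theorem 3.4 gives $N=(3+240\mathrm i\kappa)^{-1}I$ and $s=\nabla\psi/(1+60\mathrm i\kappa)$, so that
$$u_h\rightharpoonup u_0+\frac{\nabla\psi}{4(1+3600\kappa^2)} .$$
For $\kappa=0$, the scheme tracks exactly one quarter of every gradient. For $\kappa>0$ and $\nabla\psi\ne0$, the energy error is
$$\|\nabla(w-w_h)\|=\frac{\sqrt{15}\,h}{\sqrt{h^4+3600\varepsilon^2}}\,\|\nabla\psi\|\,(1+o(1)).$$
The leading term grows under refinement until $h^2=60\varepsilon$, where it reaches $\|\nabla\psi\|/\sqrt{8\varepsilon}$. For $\varepsilon=10^{-6}$ this happens at $h\approx0.008$, which is consistent with the pre-asymptotic divergence reported in [14] on other meshes.

Now take the divergence-free target $u^{\rm d}=u_0=\operatorname{curl}(\lambda_1\lambda_2\lambda_3)$, with the barycentric coordinates of $\Omega$, and let $\varepsilon/h^4\to0$. The classical and the partially pressure-robust scheme converge by Lemma 3.2(a).

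Since $u_0$ is quadratic, $\operatorname{div}(\mathcal C\nabla u_0)$ is a constant vector. Both $\mathcal C$ and $u_0$ are invariant under rotation by $120^\circ$ about the centre of $\Omega$, so this vector vanishes. Hence $s=-u_0$ solves (4.2), and the fully pressure-robust scheme gives
$$\mathsf Lu_h\to0,\qquad u_h\rightharpoonup\tfrac34u_0,\qquad\frac{\|u-u_h\|}{\|u\|}\to\frac12 .$$
In the limit, the nodal part of the computed velocity contains nothing of the flow.

### 5.2. Example 2

Let $\Omega=(0,1)^2$ be divided into squares of side $h$. If every square is cut along the diagonal with the same unit direction $t$, the mesh is uniformly refined and $M=\frac12tt^\top$. At and below their thresholds, the classical and the partially pressure-robust scheme therefore converge exactly for those targets whose potential $\psi$ is constant along the diagonals.

If every square is cut along both diagonals, the resulting criss-cross mesh is not uniformly refined. The partially pressure-robust scheme then loses its advantage.

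**Lemma 5.1 (Criss-cross meshes).** On these meshes, the partially pressure-robust scheme satisfies $u_h\to u_0$ for every target if and only if $\varepsilon/h^2\to\infty$.

*Proof.* By Lemma 3.2, it suffices to find $v^1,v^2\in V_h^0$ with
$$\|v^j\|\lesssim1,\qquad\sum_j(v^j,e_j)\gtrsim1,\qquad|v^j|_{2,h}\lesssim h^{-2}.$$

For an interior vertex $a$, put
$$\phi_a^j:=[\lambda_ae_j,0]=\lambda_ae_j-\tfrac12\sum_{F\ni a}(e_j\cdot\mathbf n_F)\,b_F\mathbf n_F .$$
On every triangle $T\ni a$, one has $\sum_j\langle\phi_a^j\cdot e_j\rangle_T=\frac23-\frac12=\frac16$.

The patch of $a$ has the symmetries of a square. So there is a number $d_a$ such that $(\nabla\phi_a^j,\nabla(1-\mathsf B)\xi)=d_a\,\xi\cdot e_j$ for all constant $\xi$. Take $\xi=e_j$ and sum over $j$. Since $\sum_{F\subset\partial T}\int_T\nabla b_F=0$, this gives
$$2d_a=\frac12\sum_{T\ni a}\ \sum_{\substack{F,F'\subset\partial T\\ a\in F}}(\mathbf n_F\cdot\mathbf n_{F'})^2\int_T\nabla b_F\cdot\nabla b_{F'} .$$
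By (5.1), the integral is $6$ for $F=F'$, $-3$ for a leg and the hypotenuse, and $0$ for two different legs. The sum over $F'$ is therefore $9/2$ if $F$ is a leg and $3$ if $F$ is the hypotenuse. Hence $d_a=9$ at the centre of a square, where four right angles meet, and $d_a=15$ at a corner, where eight acute angles meet.

For a square $Q$ that does not touch $\partial\Omega$, with centre $x_Q$, define
$$v_Q^j:=3\sum_{a\text{ corner of }Q}\phi_a^j-20\,\phi_{x_Q}^j,\qquad v^j:=\sum_Qv_Q^j .$$
Then $\|v^j\|\lesssim1$ and
$$\sum_j(v_Q^j,e_j)=\tfrac16\cdot\tfrac{h^2}4\,(96-80)=\tfrac23h^2 .$$
This gives the first two properties.

Let $\omega_Q$ be the union of the five vertex patches. Consider a field $\varphi=[\ell,r]$ on $\omega_Q$, without boundary conditions, such that $\Pi\varphi=0$. Then $r=\mathsf R\Pi\varphi=0$ and $\ell=\mathsf R\ell$. So $\ell=\xi+\gamma(x-x_Q)$ on each triangle, and by continuity $\xi\in\mathbb R^2$ and $\gamma\in\mathbb R$ are the same throughout $\omega_Q$. Thus
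$$\varphi=(1-\mathsf B)\xi+\gamma(1-\mathsf B)(x-x_Q).$$
The functional $(\nabla v_Q^j,\nabla\cdot)$ vanishes on the first summand because $12\cdot15-20\cdot9=0$. It vanishes on the second because that field is odd about $x_Q$, while $v_Q^j$ is even.

Finite dimension and scaling now give
$$|(\nabla v_Q^j,\nabla\varphi_h)|\lesssim h^{-1}\|\Pi\varphi_h\|_{L^2(\omega_Q)}\qquad\forall\varphi_h\in V_h^0 .$$
There are $\mathcal O(h^{-2})$ patches, and their overlap is bounded. The Cauchy–Schwarz inequality yields $|v^j|_{2,h}\lesssim h^{-2}$. ∎
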